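# Budgeted Allocations with Nested Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline budgeted allocation when the bidders are partitioned into groups and each group has a budget of its own. We give a deterministic 3/2-approximation by rounding the natural LP relaxation, and show that 3/2 is exactly its integrality gap. This improves on the ratio $e/(e-1)$ given by submodular maximization. For $d$ levels of nested budgets, we show that the gap lies between $2-2/(d+2)$ and $2-2/(3d+2)$. Its supremum over all hierarchies is therefore exactly 2.

## 1 Introduction

An advertiser often runs several campaigns, each with its own budget, and also caps their combined spending. When there is only one level of budgets, Srinivasan [12] and Chakrabarty & Goel [5] showed that the natural LP relaxation of the allocation problem can be rounded at a loss of 4/3, which is its integrality gap. We ask what each further level of budgets costs. If the losses multiplied, two levels would cost 16/9 and deep hierarchies would make the LP useless. We show that two levels cost exactly 3/2, and that no number of levels costs more than 2.

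The input consists of a set $U$ of *bidders*, a set $V$ of *keywords*, and bids $b_{i,j}\ge 0$. The bidders are the leaves of a rooted forest, and every node $a$ of the forest has a budget $B_a>0$. The *depth* $d$ is the largest number of nodes on a path from a leaf to a root. An allocation is a vector $x\in\{0,1\}^{U\times V}$ with $\sum_i x_{i,j}\le 1$ for each $j$. The *payments* of a bidder $i$ and of an internal node $a$ are

$$R_i=\min\Big\{B_i,\ \sum_j b_{i,j}x_{i,j}\Big\},\qquad R_a=\min\Big\{B_a,\ \sum_{c\text{ a child of }a}R_c\Big\}.$$

We want to maximize the *revenue*, which is the total payment of the roots. The case $d=1$ is the usual budgeted-allocation problem.

Lowering a budget to its parent's budget, or a bid to its bidder's budget, does not change the revenue of any allocation. We perform these truncations throughout, so that

$$b_{i,j}\le B_i\ \text{ for all } (i,j),\qquad B_c\le B_a\ \text{ whenever } c \text{ is a child of } a. \tag{1}$$

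The *load* $L_a(x)$ of a node $a$ is the sum of $b_{i,j}x_{i,j}$ over all keywords $j$ and all bidders $i$ in the subtree of $a$. The natural LP is

$$\max\ \sum_{i,j}b_{i,j}x_{i,j}\quad\text{subject to}\quad L_a(x)\le B_a\ \ \forall a,\qquad \sum_i x_{i,j}\le 1\ \ \forall j,\qquad x\ge 0. \tag{2}$$

This is a relaxation: given an allocation, work upward from the leaves and scale down the variables below each overloaded node until its load equals its budget. The result is feasible, and its value is the revenue of the allocation.

**Known results.** For $d=1$, Andelman & Mansour [2] showed that the integrality gap is at least 4/3. Azar, Birnbaum, Karlin, Mathieu & Thach Nguyen [3] gave a 3/2-approximation, and [5, 12] reached 4/3. Kalaitzis [10] improved this by a small constant using the configuration LP. It is NP-hard to do better than 16/15 [5], and hard to do better than 243/227 under the Unique Games Conjecture [13].

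Nested budgets have been studied online. Kell & Panigrahi [11] obtained the competitive ratio $e/(e-1)$ for laminar budgets and small bids, in a model where one keyword may earn revenue at several leaves. Our model is the offline form of the laminar restricted matching problem of Hathcock, Jin, Patton, Sarkar & Zlatin [9], whose results for it concern fractional allocations and small bids.

For the offline problem with $d\ge2$ and arbitrary bids, the best ratio we know of is $e/(e-1)\sim1.582$. It follows from the algorithm of Calinescu, Chekuri, Pál & Vondrák [4], because the revenue is a monotone submodular function of the chosen pairs $(i,j)$ and the allocations form a partition matroid. (Feige & Vondrák [7] improve this ratio very slightly for submodular welfare when demand queries are available.) If all nonzero bids on each keyword are equal, then (2) is a flow problem, and rounding it is close to the unsplittable-flow problem of Dinitz, Garg & Goemans [6]. We are not aware of an earlier study of the integrality gap of (2) for $d\ge 2$.

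**Our results.** Section 2 gives a deterministic 3/2-approximation for depth two, with no assumption on the bids. Section 3 shows that the integrality gap $\mathrm{gap}_d$ of (2), over instances of depth at most $d$ that satisfy (1), obeys

$$2-\frac{2}{d+2}\ \le\ \mathrm{gap}_d\ \le\ 2-\frac{2}{3d+2}.$$

Together these give $\mathrm{gap}_2=3/2$ and $\mathrm{gap}_d=2-\Theta(1/d)$. Since $\mathrm{gap}_3\ge 8/5>e/(e-1)$, two is the largest depth at which a guarantee relative to this LP can improve on [4]. We conjecture that the lower bound is exact at every depth, but this remains open for $d\ge3$.

Section 4 gives two extensions for depth two. If $b_{i,j}\le\epsilon B_i$ for all $(i,j)$, we retain at least a $1-\epsilon/2$ fraction of the LP value. A randomized variant gives the guarantees to every group separately, in expectation.

## 2 The algorithm and analysis

In this section $d=2$, and we call the roots *groups*. A bidder without a parent is put in a group of its own with the same budget. We start from any feasible solution $x$ of (2), and let $\mu_g\le B_g$ be the initial load of group $g$. We write $r=3/4$.

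We use three known devices. Load-preserving updates along cycles and maximal paths come from [3, 12], and are related to dependent rounding [8]. Lowering the last fractional bid of a bidder is a version of the "lying" step of [5]. Choosing an end of a segment by convexity is pipage rounding [1, 4].

The new difficulty is that a group can run out of adjustable edges while many of its bidders are still unresolved. We handle this by tracking each group in two phases. At first we hold a linear quantity fixed. When that is no longer possible, we replace it by a bilinear estimate of the group's payment. A path update changes at most two variables of these estimates, and it changes them in opposite directions, which makes the estimates convex along the update.

**Notation.** An *edge* is a pair $e=(i,j)$ with $b_{i,j}>0$; all other variables are set to zero. An edge is *fractional* if $0<x_e<1$, and only fractional edges are ever modified. A bidder is *closed* if it has at most one fractional edge. Any other bidder is *full* if $L_i=B_i$ and *open* if $L_i<B_i$. The algorithm never lets an open bidder exceed its budget, and never changes the load of a full bidder. Hence a full bidder stays full until it closes, and $L_i\le B_i$ at the moment when $i$ closes.

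A group is *active* as long as its non-full bidders have at least two fractional edges in total. The first time this fails, the group is *released*, and it stays released. A released group has no open bidder. We update the status of the bidders, and then of the groups, at the start and after each iteration.

**Nominal loads.** Each bidder has a *nominal load* $N_i$, which equals $L_i$ until the bidder closes. If it closes with no fractional edge, then $N_i=L_i=R_i$ from then on.

Suppose it closes with one fractional edge $e$, of bid $\beta$ and current value $p$. Let $\alpha$ be the load of its other edges, and let $B=B_i$. Its final payment will be $R_i^0=\alpha$ if $x_e$ ends at 0, and $R_i^1=\min\{B,\alpha+\beta\}$ if $x_e$ ends at 1. From now on we set

$$N_i=\alpha+\beta p+\sigma_e(x_e-p),\qquad\text{where}\quad \sigma_e=\begin{cases}\beta&\text{if }\alpha+\beta\le B/r,\\[4pt] \beta\cdot\dfrac{B/r-B}{\alpha+\beta-B}&\text{otherwise.}\end{cases}$$

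This leaves the current value of $N_i$ unchanged. Let $N_i^0$ and $N_i^1$ be its values at $x_e=0$ and $x_e=1$. We claim that

$$0<\sigma_e\le\beta\le R_i^1,\qquad 0\le rN_i^0\le R_i^0,\qquad rN_i^1\le R_i^1. \tag{3}$$

The first chain is immediate from (1), and it gives $N_i^0=\alpha+(\beta-\sigma_e)p\ge0$. If $\alpha+\beta\le B/r$, then $N_i^0=\alpha$ and $N_i^1=\alpha+\beta$, and (3) follows.

Otherwise let $p^*=(B-\alpha)/\beta$. Then $p\le p^*<1$ and $\sigma_e=(B/r-B)/(1-p^*)$. For $t\in\{0,1\}$,

$$N_i^t=\alpha+(\beta-\sigma_e)p+\sigma_e t\ \le\ \alpha+(\beta-\sigma_e)p^*+\sigma_e t\ =\ B+\sigma_e(t-p^*).$$

For $t=1$ this gives $rN_i^1\le B=R_i^1$. For $t=0$ it gives $rN_i^0\le B-(1-r)B/(1-p^*)$. This is at most $\alpha=B-\beta p^*$, because

$$\beta p^*(1-p^*)\le\beta/4\le(1-r)B. \tag{4}$$

This proves (3). For an edge $e=(i,j)$ of a bidder that has not closed, we write $\sigma_e=b_{i,j}$. Thus $\sigma_e$ is always the coefficient of $x_e$ in $N_i$.

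**The potential.** We maintain $\Phi=\sum_g\Phi_g$. Until $g$ is released, $\Phi_g=\frac23\mu_g$.

At the moment of release, at most one non-full bidder of $g$ has a fractional edge. Call this bidder $i$ and its edge $e$. (If there is none, use a fictitious bidder with $x_e=\sigma_e=0$ and $R_i^t=N_i^t=0$.) Let $M$ be the value of $\sum_{k\in g,\,k\ne i}N_k$ at this moment. Each bidder $k\ne i$ of $g$ receives a *credit* as follows.

- If $k$ is closed at the release, it has no fractional edge, and its credit is the constant $rN_k$.
- If $k$ is full at the release, its credit is $rB_k$ until it closes. After that its credit is $(1-x_f)R_k^0+x_fR_k^1$ if it closes with a fractional edge $f$, and $B_k$ if it closes with none.

The sum $W$ of the credits always lies in $[0,M]$, and equals $rM$ at the release. For $t\in\{0,1\}$, let $\Gamma_t$ be the affine function that agrees with $w\mapsto\min\{B_g,R_i^t+w\}$ at $w=0$ and at $w=M$. (If $M=0$, take it to be constant.) From the release onward,

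$$\Phi_g=(1-x_e)\,\Gamma_0(W)+x_e\,\Gamma_1(W). \tag{5}$$

For $M>0$, the slope of $\Gamma_t$ is $s_t=\min\{1,(B_g-R_i^t)/M\}$. In all cases, therefore,

$$s_0\ge s_1\ge0. \tag{6}$$

### 2.1 An iteration

Suppose some edge is still fractional. Form a bipartite multigraph $H$ in which each fractional edge $(i,j)$ joins the keyword $j$ to

- the bidder $i$, if $i$ is full;
- the group of $i$, if $i$ is not full and its group is active;
- the bidder $i$, if $i$ is closed and its group is released. We then call both $i$ and its edge *loose*.

Full bidders and active groups have degree at least two in $H$, and loose bidders have degree one.

If $H$ has a cycle, possibly consisting of two parallel edges, write it as $P=(w_0,\dots,w_m)$, where $w_0=w_m$ is a keyword. Otherwise let $P=(w_0,\dots,w_m)$ be a maximal path with $m\ge1$. Each end of such a path is a loose bidder or a keyword of degree one.

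Let $e_t$ be the edge of $P$ between $w_{t-1}$ and $w_t$. We define a direction $z$ with entry $z_t$ on $e_t$ and zero elsewhere. Put $z_1=1$, and for $1\le t<m$:

**(P1)** if $w_t$ is a keyword, put $z_{t+1}=-z_t$;

**(P2)** if $w_t$ is a full bidder or an active group, put $z_{t+1}=-\sigma_{e_t}z_t/\sigma_{e_{t+1}}$.

Let $[-\theta^-,\theta^+]$ be the set of $\theta$ for which $x+\theta z$ has all entries in $[0,1]$ and keeps every open bidder within its budget. Both $\theta^-$ and $\theta^+$ are positive and finite. We replace $x$ by one of $x+\theta^+z$ and $x-\theta^-z$:

**(R1)** if $P$ is a cycle, choose one that does not increase the total allocation of $w_0$;

**(R2)** if $P$ is a path, choose one with the larger value of $\Phi$, evaluated before any status is updated.

### 2.2 Analysis

**Feasibility and running time.** By (P1) and (R1), the total allocation of a keyword can increase only when the keyword has degree one in $H$. All its other edges then have value 0, so the total remains at most 1. By (P2), the load of each full bidder is preserved, and so is the sum of the nominal loads in each active group. In particular,

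$$\sum_{k\in g}N_k=\mu_g\quad\text{at the moment when } g \text{ is released.} \tag{7}$$

Each iteration makes an edge integral or makes an open bidder full, so there are at most $|U||V|+|U|$ iterations. The slopes $\sigma_e$ are computed from bids and budgets alone and do not involve $p$. Hence every update applies to $x$ an affine map whose coefficients have size polynomial in the input, and all numbers remain of polynomial size.

At the end, $x$ is an allocation and every group is released. By (3), each credit is at most its bidder's payment. By concavity, $\Gamma_t(W)\le\min\{B_g,R_i^t+W\}$. So the final value of $\Phi_g$ is at most $R_g$. It remains to show that $\Phi$ never decreases, and there are three events to consider.

**An update of $x$.** Among the fractional edges, $\Phi$ depends only on the loose ones. A cycle has no loose edge, so (R1) does not change $\Phi$.

By (5), $\Phi_g$ is multilinear of degree at most two. Its quadratic terms have coefficients $(s_1-s_0)(R_k^1-R_k^0)$, which are nonpositive by (6). On a path, only $e_1$ and $e_m$ can be loose. If there are two loose edges, then both ends of the path are bidders, so $m$ is even. The signs of the $z_t$ alternate, and hence $z_1z_m<0$. In every case, then,

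$$\theta\mapsto\Phi_g(x+\theta z)\ \text{ is convex, for each group } g. \tag{8}$$

So (R2) does not decrease $\Phi$.

**A full bidder $k$ of a released group closes.** By (3), its new credit is at least $rN_k=rB_k$. Thus $W$ does not decrease, and by (6) neither does $\Phi_g$.

**A group $g$ is released.** We must show that (5) is at least $\frac23\mu_g$ at this moment. Write $B=B_g$, $\mu=\mu_g$, $q=x_e$ and $\sigma=\sigma_e$. By (7), $\mu=N_i^0+\sigma q+M$. Since $W=rM$, we have $\Gamma_t(W)=\gamma(R_i^t)$, where

$$\gamma(y)=(1-r)y+r\min\{B,\,y+M\}.$$

The function $\gamma$ is nondecreasing, and equals $y+rM$ when $y+M\le B$. As $rN_i^0+M\le\mu\le B$, (3) gives

$$\Gamma_0(W)\ \ge\ \gamma(rN_i^0)\ =\ r(\mu-\sigma q). \tag{9}$$

*Case I: $R_i^1+M\le B$.* This includes the case of a fictitious bidder. Here $\Gamma_1(W)\ge r(N_i^1+M)=r(\mu+\sigma(1-q))$. Together with (9), this gives $\Phi_g\ge r\mu$.

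*Case II: $R_i^1+M>B$.* Here $\Gamma_1(W)\ge(1-r)\sigma+rB$, by (3). Together with (9), this gives

$$\Phi_g\ \ge\ r\mu+rq(B-\mu)-\sigma\kappa,\qquad\text{where }\kappa=q(2r-1-rq).$$

If $\kappa\le0$, then $\Phi_g\ge r\mu$. Suppose $\kappa>0$. We have $\kappa\le rq$, and maximizing over $q$ shows that $\kappa\le(2r-1)^2/(4r)$. Also $\sigma\le B$, by (1) and (3). Hence

$$\sigma\kappa\ \le\ \mu\kappa+(B-\mu)\kappa\ \le\ \frac{(2r-1)^2}{4r}\,\mu+rq(B-\mu). \tag{10}$$

Therefore

$$\Phi_g\ \ge\ \Big(r-\frac{(2r-1)^2}{4r}\Big)\mu\ =\ \Big(\frac34-\frac1{12}\Big)\mu\ =\ \frac23\,\mu .$$

So the final revenue is at least $\frac23\sum_g\mu_g$, and we have proved:

**Theorem 1.** *For an instance of depth at most two that satisfies (1), every feasible solution of (2) can be converted, in deterministic polynomial time, into an allocation whose revenue is at least 2/3 of its value. In particular, budgeted allocation with two levels of budgets has a deterministic 3/2-approximation.*

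## 3 The integrality gap at depth $d$

### 3.1 The lower bound

Let $\rho_d=(d+2)/(2d+2)$. We construct an instance $I_d$ of depth $d$ that satisfies (1) and has two properties. Some feasible solution of (2) exhausts the budget of every root, and no allocation earns more than $\rho_d$ times the sum of the root budgets.

The instance $I_1$ is the known example for one level [2]. Two bidders of budget 1 each bid 1 on a common keyword and 1/2 on a private keyword.

For $d\ge2$, let $p=1/(d+1)$ and create $d+1$ roots of budget 1. Below each root, place a separate copy of $I_{d-1}$ with its own keywords, scaled so that its root budgets sum to $1-p$. Below each root, also place a new bidder of budget 1. The $d+1$ new bidders each bid 1 on a single new keyword.

Dividing the new keyword equally, and using the fractional solution within each copy, exhausts all the roots. In an allocation, at least $d$ roots do not receive the new keyword, and each of these pays at most $(1-p)\rho_{d-1}$. The average payment of a root is therefore at most

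$$p+(1-p)^2\rho_{d-1}=\frac1{d+1}+\frac{d^2}{(d+1)^2}\cdot\frac{d+1}{2d}=\rho_d .$$

Hence $\mathrm{gap}_d\ge1/\rho_d=2-2/(d+2)$.

### 3.2 The upper bound

Let $x$ be feasible for (2). Independently for each keyword $j$, give it to bidder $i$ with probability $x_{i,j}$, leaving it unassigned with the remaining probability. A bound on each node's expected payment alone would let the losses compound from level to level. We therefore carry a bound on the whole distribution of the payment up the forest.

We may assume that every path from a leaf to a root has exactly $d$ nodes, by giving a node a new parent of equal budget where needed. We may also analyze the process in which each pair $(i,j)$ is selected *independently* with probability $x_{i,j}$, by the following standard argument (see [4]).

The revenue $F(S)$ of a set $S$ of pairs is monotone and submodular, since sums and truncations preserve this property. Fix the set $S$ of selected pairs that do not involve $j$. Selecting the pairs of $j$ independently yields expected revenue at most

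$$F(S)+\sum_i x_{i,j}\big(F(S\cup\{(i,j)\})-F(S)\big),$$

which is exactly what our rounding of $j$ yields. So switching the keywords to independent selection, one at a time, never increases the expected revenue.

**A recursion.** For $0\le\delta\le1/2$, define

$$\varphi_\delta(\lambda)=e^{-\lambda}\big(\delta+(1-\delta)\lambda\big),\qquad \delta'=\max_{0\le\lambda\le1}\varphi_\delta(\lambda).$$

Taking $\lambda=0$ and $\lambda=1$, and using $\varphi_\delta\le\varphi_{1/2}\le1/2$ on $[0,1]$, we get

$$\max\{\delta,1/e\}\le\delta'\le1/2. \tag{11}$$

Let $\delta_0=0$ and $\delta_{h+1}=\delta_h'$.

**The invariant.** Write $Z\succeq T$ if $\mathbf E[u(Z)]\ge\mathbf E[u(T)]$ for every nondecreasing concave function $u$. This holds if $Z$ stochastically dominates $T$. It also holds if $T$ is obtained from $Z$ by moving probability mass from within an interval to its endpoints while preserving the mean.

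For $0\le\mu\le B$ and $0\le\lambda\le\mu/B$, define a random variable $T(\mu,B,\delta,\lambda)$ as follows. With probability $1-e^{-\lambda}$ it *fires* and equals $B$. Otherwise it takes a value in $\{0,\mu\}$, with conditional mean $(1-\delta)(\mu-B\lambda)$. We call a nonnegative random variable $Z$ *$(\mu,B,\delta)$-good* if $Z\succeq T(\mu,B,\delta,\lambda)$ for some $\lambda\in[0,\mu/B]$. We need four properties.

**(G1)** If $0\le Z\le B$ and $\mathbf E[Z]=\mu$, then $Z$ is $(\mu,B,0)$-good.

**(G2)** If the $Z_c$ are independent, each $Z_c$ is $(\mu_c,B,\delta)$-good, and $\mu=\sum_c\mu_c\le B$, then $\min\{B,\sum_cZ_c\}$ is $(\mu,B,\delta)$-good.

**(G3)** If $Z$ is $(\mu,B,\delta)$-good, then $\mathbf E[Z]\ge(1-\delta')\mu$.

**(G4)** If $Z$ is $(\mu,B,\delta)$-good and $B'\ge B$, then $Z$ is $(\mu,B',\delta')$-good.

*Proof of (G1).* Move all the mass to $\{0,B\}$, take $\lambda=\mu/B$, and use $\lambda\ge1-e^{-\lambda}$.

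*Proof of (G2).* Replace the $Z_c$, one at a time, by independent variables $T(\mu_c,B,\delta,\lambda_c)$. Each replacement moves the truncated sum down in the order $\succeq$. Let $\lambda=\sum_c\lambda_c\le\mu/B$. With probability $1-e^{-\lambda}$ some variable fires, and the truncated sum is $B$. Otherwise the sum lies in $[0,\mu]$ and has conditional mean $(1-\delta)(\mu-B\lambda)$. Move this mass to $\{0,\mu\}$.

For the other two properties we may assume that $Z=T(\mu,B,\delta,\lambda)$, that $\mu>0$, and, by scaling, that $B=1$. Thus $\lambda\le\mu\le1$. Write $\pi=1-e^{-\lambda}$ and $r'=1-\delta'$. By (11), $r'\le1-1/e$.

*Proof of (G3).* We have $\mathbf E[Z]=\pi+e^{-\lambda}(1-\delta)(\mu-\lambda)$. This is affine in $\mu$, so it suffices to check $\mu=\lambda$ and $\mu=1$. At $\mu=\lambda$ it equals $\pi\ge(1-1/e)\lambda\ge r'\lambda$. At $\mu=1$ it equals $1-\varphi_\delta(\lambda)\ge r'$.

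*Proof of (G4).* If $B'=1$, the claim follows from $\delta'\ge\delta$. So let $B'>1$. Move the firing mass $\pi$ from the point 1 to the points $\mu$ and $B'$, preserving the mean. The resulting variable $Z'$ takes values in $\{0,\mu,B'\}$, and

$$\Pr[Z'=B']=\pi':=\frac{\pi(1-\mu)}{B'-\mu}\le\pi,\qquad \mu\Pr[Z'=0]=\Delta:=e^{-\lambda}\big(\delta\mu+(1-\delta)\lambda\big).$$

Let $\nu=-\ln(1-\pi')$. If $\nu\ge\mu/B'$, then $Z'$ stochastically dominates $T(\mu,B',\delta',\mu/B')$, which takes only the values 0 and $B'$, and we are done.

Otherwise compare $Z'$ with $T(\mu,B',\delta',\nu)$. The two variables have the same mass at $B'$. So $Z'$ stochastically dominates if its mass at 0 is no larger, that is, if

$$\Delta\le e^{-\nu}\big(\delta'\mu+r'B'\nu\big). \tag{12}$$

For $0\le t<1$, define

$$\chi(t)=1-\sum_{k\ge1}\frac{t^k}{k(k+1)},\qquad G(t)=\delta'\mu(1-t)+r'\big(\mu t+\pi(1-\mu)\big)\chi(t).$$

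We have $t\chi(t)=-(1-t)\ln(1-t)$ and $B'\pi'=\mu\pi'+\pi(1-\mu)$. So the right-hand side of (12) is $G(\pi')$. The series shows that both $\chi(t)$ and $t\chi(t)$ are concave, and hence $G$ is concave. It therefore suffices to prove that $G(\pi)\ge\Delta$ and $G(0)\ge\Delta$.

For the first inequality,

$$G(\pi)-\Delta=e^{-\lambda}(\delta'-\delta)(\mu-\lambda)\ge0.$$

For the second, the difference

$$G(0)-\Delta=\delta'\mu+r'\pi(1-\mu)-e^{-\lambda}\big(\delta\mu+(1-\delta)\lambda\big)$$

is affine in $\mu\in[\lambda,1]$. At $\mu=1$ it equals $\delta'-\varphi_\delta(\lambda)\ge0$. At $\mu=\lambda$ it is zero if $\lambda=0$, and otherwise equals

$$\lambda\pi\big(1-r'\psi(\lambda)\big),\qquad\text{where }\psi(\lambda)=1+\frac1{1-e^{-\lambda}}-\frac1\lambda .$$

The derivative of $\psi$ is $\lambda^{-2}-(2\sinh(\lambda/2))^{-2}\ge0$. Thus $\psi(\lambda)\le\psi(1)=(1-1/e)^{-1}\le1/r'$. This proves (12), and with it (G4).

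**The induction.** Give the bidders height 1. By (1), (G1) and (G2), the payment of bidder $i$ is $(L_i(x),B_i,\delta_0)$-good.

Suppose that each node $c$ of height $h$ has an $(L_c(x),B_c,\delta_{h-1})$-good payment, and let $a$ have height $h+1$. By (1) and (G4), the payment of each child $c$ of $a$ is $(L_c(x),B_a,\delta_h)$-good. These payments depend on disjoint sets of pairs, so they are independent. Since $L_a(x)\le B_a$, (G2) shows that $R_a$ is $(L_a(x),B_a,\delta_h)$-good.

Applying (G3) at the roots, we conclude that the expected revenue is at least $1-\delta_d$ times the value of $x$.

It remains to estimate $\delta_d$. Put $\lambda_h=2-1/(1-\delta_h)\in[0,1]$, so that $\lambda_0=1$. Differentiation shows that $\varphi_{\delta_h}$ is maximized at $\lambda_h$, and hence $\delta_{h+1}=e^{-\lambda_h}/(2-\lambda_h)$. For $\lambda\in[0,1]$,

$$1-(1+\lambda)e^{-\lambda}=\lambda^2\int_0^1te^{-\lambda t}\,dt\ \ge\ (1-2/e)\lambda^2\ \ge\ \lambda^2/4 .$$

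So $\delta_{h+1}\le(2+\lambda_h)/(4+4\lambda_h)$, which is equivalent to $\lambda_{h+1}\ge2\lambda_h/(2+3\lambda_h)$. Thus all the $\lambda_h$ are positive and $1/\lambda_{h+1}\le1/\lambda_h+3/2$. This gives $\lambda_d\ge2/(3d+2)$, and so

$$\frac{1}{1-\delta_d}=2-\lambda_d\le2-\frac{2}{3d+2}.$$

Combining this with Section 3.1 and Theorem 1, we obtain:

**Theorem 2.** *For every $d\ge1$, the integrality gap of (2) over instances of depth at most $d$ that satisfy (1) is at least $2-2/(d+2)$ and at most $2-2/(3d+2)$. Rounding the keywords independently guarantees the upper bound in expectation. The gap is exactly 3/2 for $d=2$, and its supremum over all depths is exactly 2.*

## 4 Extensions

Both extensions concern depth two.

### 4.1 The case of small bids

Suppose that, after the truncations (1), we have $b_{i,j}\le\epsilon B_i$ for all $(i,j)$, where $\epsilon\in(0,1]$ is rational. Run the algorithm of Section 2 with $r=1-\epsilon/4$. Inequality (4) still holds, and hence so does (3).

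In Case II we now have $\sigma\le\epsilon B$, so the first term on the right of (10) may be multiplied by $\epsilon$. The rest of the analysis is unchanged, with the constant 2/3 replaced by

$$r-\epsilon\,\frac{(2r-1)^2}{4r}\ =\ 1-\frac\epsilon4-\frac{\epsilon(2-\epsilon)^2}{4(4-\epsilon)}\ \ge\ 1-\frac\epsilon2 .$$

The one-level guarantee $1-\epsilon/4$ of [5, 12] does not carry over to two levels. To see this, start with two bidders of budget 1. Both bid $\epsilon$ on a common keyword, and each has private keywords whose bids are at most $\epsilon$ and sum to $1-\epsilon/2$. The best allocation earns a $1-\epsilon/4$ fraction of their budgets.

Now take eight groups of budget 1. Each contains a separate copy of this pair, scaled so that its two budgets sum to $1-3\epsilon/8$. Each also contains a bidder of budget 1 that bids $\epsilon$ on each of three keywords common to all the groups. The LP exhausts all eight budgets, but in any allocation at least five groups receive none of the three keywords. The fraction of the LP value that can be earned is therefore at most

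$$\frac38+\frac58\Big(1-\frac{3\epsilon}8\Big)\Big(1-\frac\epsilon4\Big)=1-\frac{25}{64}\,\epsilon+\frac{15}{256}\,\epsilon^2 .$$

As $\epsilon\to0$, the best coefficient of $\epsilon$ in the loss thus lies between 25/64 and 1/2. We have not determined it.

### 4.2 A guarantee for each group

In (R2), choose $x+\theta^+z$ with probability $\theta^-/(\theta^++\theta^-)$ and $x-\theta^-z$ otherwise, as in [12]. The step then has mean zero. By (8), it does not decrease the expectation of any $\Phi_g$. The other events of Section 2.2 never decrease an individual $\Phi_g$. Hence this randomized algorithm satisfies $\mathbf E[R_g]\ge\frac23\mu_g$ for every group $g$. Under the assumption of Section 4.1, and with its choice of $r$, it satisfies $\mathbf E[R_g]\ge(1-\epsilon/2)\mu_g$.
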